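\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\GN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On Epanechnikov Mean Shift and the Optimal Kernel\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epanechnikov Mean Shift uses the classically optimal kernel, and has been observed to cluster well in dimensions where density estimation is hopeless. We determine what it computes there. The data consist of a low-dimensional signal of arbitrary shape and $d$ coordinates of Gaussian noise, and the sample size is $e^{\alpha d}$. We show that the iterates either never move, or remove the noise and follow \emph{Gaussian} Mean Shift on the signal, with explicit bandwidths. For $\alpha<0.1225\ldots$, every non-critical bandwidth gives either singletons or a single cluster. For every $\alpha>0$, leave-one-out cross-validation gives singletons. We then find the exact exponent $\alpha$ that the best kernel needs in order to follow Gaussian Mean Shift at a prescribed bandwidth $h$. It is attained by a sum of Epanechnikov kernels with geometrically converging radii, and the matching lower bound holds even for kernels chosen after seeing the data. For large $h$ the optimal exponent is about $h^{-4}$, compared with $h^{-2}$ for the Gaussian kernel and a positive constant for the Epanechnikov kernel.
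\end{abstract}

\section{Introduction}

Mean Shift~\cite{FH,Cheng,CM} clusters a data set by moving each point uphill on a kernel density estimate (KDE) and grouping the points that reach the same mode. It needs neither the number of clusters nor a model for their shapes. In a fixed dimension it is well understood. The iterates converge for a large class of kernels~\cite{YT}, they terminate in finitely many steps for the Epanechnikov kernel~\cite{HFS}, and consistency results are available~\cite{AMP,AQ}. The choice of kernel is also settled: the Epanechnikov kernel is best for estimating the density~\cite{Epa}, the biweight kernel is best for estimating a mode~\cite{GM}, and only constant factors are at stake.

Much less is known when the dimension $d$ is large. Huang, Fu and Sidiropoulos~\cite{HFS} report perfect clustering by Epanechnikov Mean Shift on a Gaussian mixture with $d=100$ and noise level $\sigma$. They also observe that cross-validation selects a bandwidth near $\sqrt{2d}\sigma$. Their centroids are at distances of order $\sqrt d\sigma$, as in the guarantee of Azizyan et al.~\cite{ACSW} for mode clustering of Gaussian mixtures. Pastor et al.~\cite{PDHA} estimate Gaussian centroids by fixed points of a related map. These works do not say what happens to finer structure, or to clusters of general shape.

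A second line of work studies kernels in high dimensions directly. El Karoui~\cite{EK} shows that noise replaces a kernel by a modified kernel acting on the signal. Biroli and M\'ezard~\cite{BM} take $e^{\alpha d}$ samples and find phase transitions for the value of the KDE at an independent test point. Lucibello and M\'ezard~\cite{LM} determine when the stored patterns of a dense associative memory are attractors. We use the same scaling and the same kind of large deviation calculation. Clustering, however, depends on a whole trajectory that starts at a data point and reuses the sample at every step.

The main contribution of this paper is an exact description of that trajectory, and the solution of the resulting optimal kernel problem. To our knowledge, neither was known. We first show that Epanechnikov Mean Shift turns into Gaussian Mean Shift on the signal, and obtain its phase diagram (Theorem~\ref{thm:epa}). We locate the cross-validated bandwidth in this diagram and find that it is always too small (Theorem~\ref{thm:cv}). We then construct a staircase kernel that needs exponentially fewer samples than the Epanechnikov and Gaussian kernels (Theorem~\ref{thm:stair}), and prove that no kernel has a better exponent (Theorem~\ref{thm:lower}).

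\subsection{Illustrative Example}

Consider an equal mixture of two Gaussians with identity covariance whose centroids are $\sqrt{40}$ apart. The best classifier errs on less than $0.1\%$ of the points. Smoothing the density with a Gaussian of standard deviation $h$ keeps two modes exactly when $h<3$.

Now draw $e^{\alpha d}$ points and let $d\to\infty$. With its best bandwidth, Epanechnikov Mean Shift recovers the optimal partition when $\alpha$ exceeds about $0.157$. Below this value, every non-critical bandwidth leaves almost all points isolated or merges almost all of them. The corresponding value for the Gaussian kernel is $0.103$. For the staircase kernel, $0.011$ suffices.

Table~\ref{tab} lists these exponents, evaluated from the formulas proved below. They depend on $h$ but not on the shape of the clusters.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Kernel & $h=1$ & $h=3$ & $h\to\infty$\\
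\hline
Epanechnikov & 0.387 & 0.157 & $0.1225\ldots$\\
Gaussian & 0.597 & 0.103 & $\sim h^{-2}$\\
Staircase (optimal) & 0.321 & 0.0108 & $\sim h^{-4}$\\
\hline
\end{tabular}
\caption{The exponent $\alpha$ needed for resolution $h$, with unit noise variance.}
\label{tab}
\end{table}

\section{Background: KDE, Mean Shift and the Model}

\subsection{Kernel Density Estimation}

For data $\{\x_m\}_{m=1}^M\subseteq\R^n$, the Epanechnikov KDE with bandwidth $w$ is
\[
\widehat p(\z)=\frac1M\sum_{m}K_w(\z-\x_m),\qquad K_w(\z)=b_w\left[1-\frac{\|\z\|^2}{w^2}\right]_+ .
\]
Here $b_w$ is $(n+2)/2$ divided by the volume of a ball of radius $w$, and $\int K_w^2=4b_w/(n+4)$. Leave-one-out cross-validation minimizes
\begin{equation}\label{eq:cv}
\mathrm{CV}(w)=\int\widehat p^{\,2}-\frac{2}{M(M-1)}\sum_{i\ne j}K_w(\x_i-\x_j).
\end{equation}

\subsection{Mean Shift}

A \emph{profile} is a non-increasing, right-continuous function $g:[0,\infty)\to[0,\infty)$ that tends to zero and has $g(0)>0$. Monotonicity is the standard condition under which Mean Shift ascends its KDE~\cite{CM}, and ``all kernels'' will mean all profiles. The iterates are
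\begin{equation}\label{eq:ms}
\z^{(t+1)}=\frac{\sum_m g(\|\x_m-\z^{(t)}\|^2)\,\x_m}{\sum_m g(\|\x_m-\z^{(t)}\|^2)},
\end{equation}
started at a data point. The Epanechnikov profile is $\one(u<w^2)$ and the Gaussian profile is $e^{-u/2w^2}$. Every profile is a mixture of Epanechnikov profiles, so every step is a convex combination of averages over concentric balls.

\subsection{Signal and Noise}

Fix $p$, a distribution $\nu$ on $\R^p$ with sub-Gaussian tails, and $\alpha>0$. The data are $M=\lceil e^{\alpha d}\rceil$ independent points
\[
\x_m=(\y_m,\bxi_m)\in\R^{p+d},\qquad \y_m\sim\nu,\quad \bxi_m\sim\GN(0,\I_d),
\]
with $\y_m$ independent of $\bxi_m$. Since \eqref{eq:ms} commutes with rigid motions, the algorithm does not know which directions carry the signal. Every fixed mixture of spherical Gaussians with a common variance has this form after scaling. All limits are as $d\to\infty$, and ``w.h.p.'' means with probability tending to one.

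We start at $\z^{(0)}=\x_1$ and write $\z^{(t)}=(\y^{(t)},\bze^{(t)})$. By symmetry, whatever holds w.h.p.\ for $\x_1$ holds w.h.p.\ for all but $o(M)$ starting points. The \emph{level} of a point $(\y,\bze)$ is $\rho=\|\bze\|^2/d$.

The benchmark is Gaussian Mean Shift on $\nu$ itself. For $\Y\sim\nu$ and $h\in(0,\infty]$, let
\[
f_h(\y)=\E\, e^{-\|\Y-\y\|^2/2h^2},\qquad m_h(\y)=\E\big[\Y e^{-\|\Y-\y\|^2/2h^2}\big]/f_h(\y).
\]
A fixed point of $m_h$ is \emph{attracting} if the Jacobian there has norm less than one. For $h<\infty$ the Jacobian is $\I+h^2\nabla^2\log f_h$, which is $h^{-2}$ times a covariance matrix. The attracting fixed points are therefore the non-degenerate modes of $f_h$.

\begin{definition}\label{def:track}
A \emph{schedule} is a sequence $h_t\in(0,\infty]$ with a limit $h_\infty\in(0,\infty]$. Let $\bar\y_0=\y_1$ and $\bar\y_{t+1}=m_{h_t}(\bar\y_t)$. Let $\cA$ be the event that $\bar\y_t$ converges to an attracting fixed point of $m_{h_\infty}$. A sequence of profiles, one for each $d$, \emph{tracks} the schedule if for every $\nu$ and $\eps>0$,
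\[
\Pr\Big(\cA\cap\Big\{\sup_t\|\y^{(t)}-\bar\y_t\|>\eps\ \text{ or }\ \limsup_t\|\bze^{(t)}\|>\eps\Big\}\Big)\to0 .
\]
It has \emph{resolution} $h$ if it tracks a schedule with all $h_t\le h$.
\end{definition}

When $\Pr(\cA)=1$, tracking determines the clustering. The noise part shrinks from norm about $\sqrt d$ to $o(1)$, and almost every point ends next to the mode that the benchmark assigns to it.

\section{Function Analysis}

For $c>0$ and $\rho\ge0$, define
\begin{equation}\label{eq:J}
J(c,\rho)=\max_{\lambda\ge0}\ \frac12\left[\log(1+\lambda)+\frac{\lambda\rho}{1+\lambda}-\lambda c\right].
\end{equation}
As a maximum of affine functions, $J$ is convex. Let $s(c,\rho)=1$ if $c\ge1+\rho$. Otherwise let $s(c,\rho)$ be the root in $(0,1)$ of
\[
s+s^2\rho=c .
\]
We call $\tau(c,\rho)=1-s(c,\rho)$ the \emph{tilt}. It is $1$-Lipschitz in each argument. It decreases in $c$ and increases in $\rho$, strictly where it is positive. The unique maximizer in \eqref{eq:J} is $\lambda=\tau/s$. With $H(s)=\frac12(s-1-\log s)$, this gives
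\begin{equation}\label{eq:dJ}
J=H(s)+\frac{\tau^2\rho}{2},\qquad \partial_cJ=-\frac{\tau}{2s},\qquad \partial_\rho J=\frac\tau2 .
\end{equation}

Let $F(u,\rho)=\Pr(\|\bxi-\bze\|^2<u)$, where $\bxi\sim\GN(0,\I_d)$ and $\|\bze\|^2=\rho d$. The first lemma says that a hard ball acts on the signal as a Gaussian with $h^2=s/\tau$. This is an instance of the equivalence of ensembles; see~\cite{DF} for the principle.

\begin{lemma}\label{lem:ball}
For each $v\ge0$, uniformly for $(c,\rho)$ in compact subsets of $(0,\infty)\times[0,\infty)$,
\[
-\frac1d\log F(cd,\rho)\to J(c,\rho),\qquad \frac{F(cd-v,\rho)}{F(cd,\rho)}\to e^{-v\tau/2s}.
\]
\end{lemma}
\begin{proof}
Tilt the law $P$ of $\bxi$ by $e^{-\lambda\|\bxi-\bze\|^2/2}$, with $\lambda=\tau/s$. The result is $Q=\GN(\tau\bze,s\I)$, and
\begin{equation}\label{eq:tilt}
\frac{dP}{dQ}=s^{d/2}e^{-\tau\rho d/2}e^{\lambda\|\bxi-\bze\|^2/2}=e^{-dJ(c,\rho)}\,e^{\lambda(\|\bxi-\bze\|^2-cd)/2}.
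\end{equation}
Hence $F(cd,\rho)\le e^{-dJ}$. Under $Q$, the variable $\|\bxi-\bze\|^2/d$ concentrates at $s+s^2\rho$. This equals $c$ if $\lambda>0$ and is at most $c$ otherwise. So $F((c+\eps)d,\rho)\ge(1-o(1))e^{-d(J+\lambda\eps/2)}$, and the first limit follows from continuity of $J$.

By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{Pre}, the function $r\mapsto d^{-1}\log F(r^2d,\rho)$ is concave. Its limit is continuously differentiable, so the derivatives converge locally uniformly. Thus $\partial_u\log F\to-\partial_cJ$, and integrating over $[cd-v,cd]$ gives the second limit.
\end{proof}

For a profile $g$, define $G(v,\rho)=\E\,g(v+\|\bxi-\bze\|^2)$. It is non-increasing in both arguments.

\begin{lemma}\label{lem:pop}
Let $\z=(\y,\bze)$ have level $\rho$. Put $R=\|\Y-\y\|^2$, and let $X$ be an independent $\chi^2(2)$ variable. If the sums in \eqref{eq:ms} are replaced by expectations, then $\z$ is mapped to
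\begin{equation}\label{eq:pop}
\left(\frac{\E[\Y G(R,\rho)]}{\E\, G(R,\rho)},\ \ \Big(1-\frac{\E\, G(R+X,\rho)}{\E\, G(R,\rho)}\Big)\bze\right).
\end{equation}
\end{lemma}
\begin{proof}
The first component follows from independence. The second follows from the identity
\[
\E\big[(\bxi-\bze)\psi(\|\bxi-\bze\|^2)\big]=-\bze\,\E\,\psi(\|\bxi-\bze\|^2+X).
\]
For $\psi(u)=e^{-\lambda u/2}$, both sides equal $-\bze\,\E\psi(\|\bxi-\bze\|^2)/(1+\lambda)$ by the tilting above. Uniqueness of Laplace transforms extends this to all bounded measurable $\psi$.
\end{proof}

The next lemma is uniform in the position and the profile, so it allows the sample to be reused indefinitely.

\begin{lemma}\label{lem:vc}
W.h.p., for all $\z$ and all profiles $g\le1$, the function $\phi(\x)=g(\|\x-\z\|^2)\,(1,\x)$ satisfies
\[
\Big\|\sum_m\phi(\x_m)-M\,\E\phi(\x)\Big\|\le Cd^3\big(\sqrt W+1\big),\qquad W=M\,\E\, g(\|\x-\z\|^2).
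\]
In particular, if $W$ is exponentially large and \eqref{eq:pop} has norm $O(\sqrt d)$, then the step \eqref{eq:ms} is exponentially close to \eqref{eq:pop}.
\end{lemma}
\begin{proof}
We use the relative Vapnik--Chervonenkis inequality~\cite[Theorem~5.1]{BBL}. For a class of VC dimension $D$, with probability at least $1-1/M$, every set $A$ in the class contains
\[
M\Pr(A)+O\big(\sqrt{M\Pr(A)\,D\log M}+D\log M\big)
\]
sample points. Balls, and their intersections with half-spaces, have $D=O(d)$. For a unit vector $\bu$ and $\|\x\|\le d$,
\[
\bu^\top\x=\int_0^d\big[\one(\bu^\top\x>r)-\one(\bu^\top\x<-r)\big]\,dr .
\]
The event $\|\x\|>d$ has probability $e^{-\Omega(d^2)}$. W.h.p.\ it contains no data point, and it contributes $o(1)$ to $M\E\phi$. This proves the bound for indicators of balls. A profile $g\le1$ is a mixture of these with total mass at most one, and Cauchy--Schwarz completes the proof.
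\end{proof}

Finally, we check that the event $\cA$ is typical. The proof adapts the usual stable manifold argument~\cite{LSJR}.

\begin{lemma}\label{lem:A}
Let the schedule be non-decreasing. If $h_\infty=\infty$, then $\bar\y_t\to\E\Y$ and $\cA$ always holds. If $h_\infty<\infty$, $\nu$ has a density, and all critical points of $f_{h_\infty}$ are non-degenerate, then $\Pr(\cA)=1$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $\log f_h(m_h(\y))\ge\log f_h(\y)+\|m_h(\y)-\y\|^2/2h^2$, and $f_h$ is non-decreasing in $h$. So $f_{h_t}(\bar\y_t)$ is non-decreasing and $\|\bar\y_{t+1}\|\le\E\|\Y\|/f_{h_0}(\bar\y_0)$. The orbit is bounded, which settles the case $h_\infty=\infty$.

If $h_\infty<\infty$, the steps tend to zero. The limit points then form a connected set of critical points of $f_{h_\infty}$, so there is only one, say $\bu$.

Suppose $\bu$ is not attracting. Split $\R^p=U_+\oplus U_-$ according to the eigenvalues of the Jacobian above and below one, so that $U_+\ne\{0\}$. On a small closed ball around $\bu$, and for $t\ge T$ with $T$ large, the Jacobians of $m_{h_t}$ are close to that of $m_{h_\infty}$ at $\bu$. If the difference of two orbits in this ball has a $U_+$ component at least as long as its $U_-$ component, then this persists and the former grows geometrically. So the set of positions at time $T$ whose orbits remain in the ball meets each translate of $U_+$ at most once. It is closed, hence null. Each $m_{h_t}$ has a positive definite Jacobian, so preimages of null sets are null. There are only countably many pairs $(\bu,T)$.
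\end{proof}

\section{The Limit of Epanechnikov Mean Shift}

We begin with a criterion for tracking that applies to any kernel.

\begin{proposition}\label{prop:track}
Given a schedule, put $\tau_t=1/(1+h_t^2)$, $\rho_0=1$, $\rho_{t+1}=\tau_t^2\rho_t$ and $\rho_\infty=0$. A sequence of profiles with $g(0)=1$ tracks the schedule if:
\begin{enumerate}
\item $MG(0,1+\gamma)\ge e^{\gamma d}$ for some $\gamma>0$ and all large $d$;
\item for each $t\le\infty$, each $v\ge0$ and each sequence $r_d\to\rho_t$,
\[
G(v,r_d)/G(0,r_d)\to e^{-v/2h_t^2}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Work on the event of Lemma~\ref{lem:vc}. Consider points $(\y_d,\bze_d)$ with $\y_d\to\y$ and level tending to $\rho_t$. The ratios in condition 2 are monotone in $v$ and at most one. They therefore converge locally uniformly, and dominated convergence applies in \eqref{eq:pop}. By condition 1, $W$ is exponentially large. Since $\E e^{-X/2h_t^2}=1-\tau_t$, one step of \eqref{eq:ms} leads to
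\begin{equation}\label{eq:step}
\big(m_{h_t}(\y)+o(1),\ (\tau_t+o(1))\bze_d+o(1)\big).
\end{equation}
The level of $\x_1$ tends to one. By induction, for each fixed $t$, we have $\y^{(t)}\to\bar\y_t$ and the level of $\z^{(t)}$ tends to $\rho_t$, in probability.

Fix a value of $\y_1$ for which $\cA$ holds, with limit $\bu$. For small $\eps$, the map $m_{h_\infty}$ sends the closed ball of radius $\eps/2$ around $\bu$ into its interior. Apply \eqref{eq:step} with $t=\infty$. By compactness there is $\delta>0$ such that, for large $d$, the region $\{\|\y-\bu\|\le\eps/2,\ \rho\le\delta\}$ is mapped into itself. Moreover, in this region the new noise part has norm at most $\frac{1+\tau_\infty}{2}\|\bze\|+o(1)$, uniformly. Since $(\bar\y_t,\rho_t)\to(\bu,0)$, w.h.p.\ the iterates are in this region at a fixed time after which $\|\bar\y_t-\bu\|<\eps/2$. Both requirements of Definition~\ref{def:track} follow.
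\end{proof}

\begin{theorem}\label{thm:epa}
Run Epanechnikov Mean Shift with $w^2/d\to c\in(0,\infty)$.
\begin{enumerate}
\item If $\alpha<J(c,1)$, then w.h.p.\ no other data point is within distance $w$ of $\x_1$, and the iterates never move.
\item If $\alpha>J(c,1)$, then the iterates track the schedule
\[
h_t^2=\frac{s(c,\rho_t)}{\tau(c,\rho_t)},\qquad\rho_0=1,\quad\rho_{t+1}=\tau(c,\rho_t)^2\rho_t .
\]
It is non-decreasing. For $c<1$ its limit is $\sqrt{c/(1-c)}$. For $c\ge1$ its limit is $\infty$, and the terminal point is $(\E\Y,0)+o(1)$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\x_1$, the expected number of other points within distance $w$ is at most $MF(w^2,\|\bxi_1\|^2/d)=e^{d(\alpha-J(c,1)+o(1))}$. This proves the first part.

For the second part, $G(v,\rho)=F(w^2-v,\rho)$, so Lemma~\ref{lem:ball} gives both conditions of Proposition~\ref{prop:track}. The levels $\rho_t$ decrease to zero, so $s(c,\rho_t)$ increases to $\min(c,1)$. The last claim follows from Lemma~\ref{lem:A}.
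\end{proof}

The tie-breaking rule of~\cite{HFS} adds one point to an exponentially large average, so the theorem covers that version too.

For a target resolution $h$, write
\begin{equation}\label{eq:taus}
\tau=1/(1+h^2),\qquad s=1-\tau .
\end{equation}
The limit bandwidth is at most $h$ exactly when $c\le s$. The threshold for the Epanechnikov kernel is therefore
\[
\alpha_E=J(s,1)\ >\ J(1,1)=\frac12\Big(2-\sqrt5+\log\frac{1+\sqrt5}{2}\Big)=0.1225\ldots
\]
Below this constant, a ball large enough to reach a neighbor of $\x_1$ later covers almost the whole data set, however well separated the clusters of $\nu$ are. The Gaussian kernel has no such floor. Its threshold is the analogue of the retrieval threshold in~\cite{LM}.

\begin{proposition}\label{prop:gauss}
Let $\alpha_G=H(s)+\tau$. The profile $e^{-u/2h^2}$ tracks the constant schedule $h$ if $\alpha>\alpha_G$. If $\alpha<\alpha_G$, then w.h.p.\ its iterates stay within distance one of $\x_1$.
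\end{proposition}
\begin{proof}
Here $G(v,\rho)=e^{-v/2h^2}s^{d/2}e^{-\tau\rho d/2}$ and $G(0,1)=e^{-d\alpha_G}$. The first claim follows from Proposition~\ref{prop:track}. For $\|\z-\x_1\|\le1$, the weight of $\x_1$ is at least $e^{-1/2h^2}$, while
\[
\sum_{m\ne1}\|\x_m-\x_1\|\,e^{-\|\x_m-\z\|^2/2h^2}\le C_\eps\sum_{m\ne1}e^{-(1-\eps)\|\bxi_m-\bxi_1\|^2/2h^2}.
\]
If $\alpha<\alpha_G$ and $\eps$ is small, the expectation of the right side given $\bxi_1$ tends to zero in probability. So w.h.p.\ the unit ball around $\x_1$ is mapped into itself.
\end{proof}

We now locate the cross-validated bandwidth in the phase diagram.

\begin{theorem}\label{thm:cv}
Let $\widehat w$ minimize \eqref{eq:cv}, and let $\widehat c\in(0,2)$ solve $H(\widehat c/2)=\alpha$. Then $\widehat w^2/d\to\widehat c$ in probability. With this bandwidth, w.h.p.\ all but $o(M)$ data points have no neighbor and never move.
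\end{theorem}
\begin{proof}
Write $w^2=cd$. Let $U$, $A$ and $B$ be the averages over $i\ne j$ of $\one(\|\x_i-\x_j\|<w)$, $K_w(\x_i-\x_j)$ and $(K_w*K_w)(\x_i-\x_j)$. Then $A\le b_wU$, and
\[
\mathrm{CV}(w)=\frac{4b_w}{(p+d+4)M}+\Big(1-\frac1M\Big)B-2A .
\]
Stirling's formula gives $b_w=(2\pi ec)^{-d/2}e^{o(d)}$. Since $\bxi_i-\bxi_j\sim\GN(0,2\I)$, Lemma~\ref{lem:ball} gives, for fixed $c\le2$,
\[
\E U=e^{-dH(c/2)+o(d)},\qquad \E A=e^{o(d)}b_w\E U=(4\pi)^{-d/2}e^{-cd/4+o(d)}.
\]
Fix a small $\eps>0$ and consider three ranges of $c$.

For $c\le\widehat c-\eps$, Markov's inequality and monotonicity of $U$ show that w.h.p.\ $MU$ is exponentially small throughout. So $\mathrm{CV}>0$ there.

For $c\ge\widehat c+\eps$, apply Markov's inequality on a fine grid of $[\widehat c+\eps,2]$. Use monotonicity of $U$ and $b_w$ between grid points, and $U\le1$ for $c\ge2$. W.h.p., throughout this range,
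\[
\mathrm{CV}\ge-2b_wU\ge-(4\pi)^{-d/2}e^{-(\widehat c+\eps)d/4+o(d)} .
\]

At $c=\widehat c+\eps/2$, the mean $\E A$ is exponentially larger than $b_w/M$. The U-statistic $A$ has variance at most $2b_w\E A/M$, so $A/\E A\to1$ in probability. To bound $B$, let $\bu$ be the noise part of a random vector with density $K_w$. Then $\E B\le b_w\,\E F(cd/2,\|\bu\|^2/2d)$. We have $\|\bu\|^2\ge cd/2$ except with probability $2^{-d/2+o(d)}$, and $J(c/2,c/4)>J(c/2,0)=H(c/2)$. So $\E B$ is exponentially smaller than $\E A$. Hence w.h.p.\ $\mathrm{CV}=-(2+o(1))\E A$, which is below all values in the other two ranges. This proves the limit.

Finally, write $c=a+a^2$ with $0<a<1$. Then
\[
2\big[J(c,1)-H(c/2)\big]=\tfrac12(1-a)(2-a)+\log\tfrac{1+a}{2}.
\]
This vanishes at $a=1$ and has derivative $(a-1)(a+\frac12)/(1+a)<0$, so it is positive. Thus $J(\widehat c+\eps,1)>\alpha$ for small $\eps$, and the first part of Theorem~\ref{thm:epa} applies.
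\end{proof}

As $\alpha\to0$ we have $\widehat c\to2$, which agrees with the bandwidth observed in~\cite{HFS}. The theorem does not apply to that experiment itself, whose centroids are at distances of order $\sqrt d$.

\section{The Optimal Kernel}

\subsection{A Staircase of Epanechnikov Kernels}

Fix $h<\infty$, with $\tau$ and $s$ as in \eqref{eq:taus}. We refer to a ball of radius $\sqrt{cd}$ simply as radius $c$. At level $\rho$, the radius with tilt $\tau$ is $c(\rho)=s+s^2\rho$, and it moves the iterate to level $\tau^2\rho$. Define
\[
C(\rho)=J(c(\rho),\rho)-J(c(\rho),\tau^2\rho),\qquad V(\rho)=\sum_{t\ge0}C(\tau^{2t}\rho),
\]
\begin{equation}\label{eq:astar}
\alpha_\star=H(s)+V(1).
\end{equation}
By \eqref{eq:dJ}, $0\le C(\rho)\le\tau(1-\tau^2)\rho/2$. So $0\le V(\rho)\le\tau\rho/2$, and $\alpha_\star$ is continuous in $\tau$. Also
\[
\alpha_\star\le H(s)+\tau/2<\min(\alpha_E,\alpha_G).
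\]
For small $\tau$ we have $J(c(1),\tau^2)=0$, which gives $\alpha_\star=\tau^2+O(\tau^3)\sim h^{-4}$.

We want a single profile in which the radius $c_t=c(\rho_t)$ dominates at the level $\rho_t=\tau^{2t}$. Put $D_t(\rho)=J(c_{t+1},\rho)-J(c_t,\rho)$. By \eqref{eq:dJ}, $D_t$ is non-decreasing, strictly increasing for $\rho\ge\rho_{t+1}$, and $O(\tau^{2t})$ on $[0,1]$. Regrouping the series \eqref{eq:astar} gives
\begin{equation}\label{eq:regroup}
\alpha_\star=\alpha_0+\sum_{t\ge0}D_t(\rho_{t+1}),\qquad\alpha_0=J(c_0,1)=H(s)+\tau^2/2 .
\end{equation}
In particular $\alpha_0<\alpha_\star$. For $1<\vartheta<\tau^{-2}$, define the \emph{staircase profile}
\begin{equation}\label{eq:stair}
g(u)\propto\sum_{t=0}^{d}e^{-d\Psi_t}\,\one(u<c_td),\qquad\Psi_t=\sum_{j\ge t}D_j(\vartheta\rho_{j+1}).
\end{equation}
Its kernel is a positive combination of Epanechnikov kernels. The iterates take finitely many values and each move increases the KDE, so finite termination is retained.

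\begin{theorem}\label{thm:stair}
If $\alpha>\alpha_\star$ and $\vartheta$ is close enough to one, then the profile \eqref{eq:stair} tracks the constant schedule $h$.
\end{theorem}
\begin{proof}
Normalizing to $g(0)=1$ costs a factor $e^{o(d)}$. By Lemma~\ref{lem:ball}, term $t$ contributes $e^{-d\Sigma_t(\rho)+o(d)}$ to $G(0,\rho)$, uniformly in $t$, where $\Sigma_t(\rho)=\Psi_t+J(c_t,\rho)$. By \eqref{eq:regroup}, $\Sigma_0(1)\to\alpha_\star$ as $\vartheta\downarrow1$. This gives condition 1 of Proposition~\ref{prop:track}.

The difference $\Sigma_{t+1}(\rho)-\Sigma_t(\rho)=D_t(\rho)-D_t(\vartheta\rho_{t+1})$ has the sign of $\rho-\vartheta\rho_{t+1}$. For $\rho$ near $\rho_j$, the sequence $\Sigma_t(\rho)$ therefore decreases strictly until $t=j$ and increases strictly afterwards. Term $j$ dominates the others exponentially, and its tilt at level $\rho_j$ is $\tau$. As $\rho\to0$, each fixed term is dominated by the next, so the weight concentrates on radii tending to $s$, and $\tau(s,0)=\tau$. In both cases Lemma~\ref{lem:ball} gives condition 2.
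\end{proof}

\subsection{No Kernel Does Better}

To leave $\x_1$, the other points must have total weight comparable to that of $\x_1$. To keep the resolution, smaller and less populated balls must then take over at every step. We will show that these two demands together cost $\alpha_\star$. The first lemma shows that a larger tilt or a shorter step saves nothing.

\begin{lemma}\label{lem:V}
If $\tau(c,\rho)\ge\tau$ and $\tau^2\rho\le\rho'\le\rho$, then
\[
J(c,\rho)-J(c,\rho')\ge V(\rho)-V(\rho').
\]
\end{lemma}
\begin{proof}
We have $c\le c(\rho)$, and $\partial_\rho J$ is non-increasing in $c$. So it suffices to treat $c=c(\rho)$. The function $r\mapsto J(c(r),r)=H(s)+\tau^2r/2$ is affine, and $r\mapsto J(c(r),\tau^2r)$ is convex because $J$ is. Hence $C$ and $V$ are concave. The concave function $r\mapsto V(r)-J(c(\rho),r)$ has equal values at $\tau^2\rho$ and $\rho$, because $V(\rho)-V(\tau^2\rho)=C(\rho)$. Its value at $\rho'$ is at least as large.
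\end{proof}

Near $\x_1$, a step may average so few points that Lemma~\ref{lem:vc} says nothing. The second lemma covers these steps. For bounded $\nu$, a union bound gives constants $0<c_-<2<c_+$, depending only on $\alpha$, such that w.h.p.
\begin{equation}\label{eq:range}
c_-d\le\|\x_i-\x_j\|^2\le c_+d\quad(i\ne j),\qquad\|\bxi_i\|^2\le c_+d .
\end{equation}

\begin{lemma}\label{lem:near}
Let $\nu$ be bounded. For each $\delta>0$ there is $\eps>0$, depending only on $\alpha$ and $\delta$, such that the following holds w.h.p. Whenever $\|\z-\x_1\|\le\eps\sqrt d$ and the set $\cS_c=\{i\ne1:\|\x_i-\z\|^2<cd\}$ is not empty,
\[
\Big|\frac1d\log|\cS_c|-\alpha+J(c,1)\Big|\le\delta,\qquad\Big|\frac1{|\cS_c|}\sum_{i\in\cS_c}\frac{\bxi_i^\top\bxi_1}{d}-\tau(c,1)\Big|\le\delta .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:range} we may assume $c_-/4\le c\le4c_+$. Condition on $\bxi_1$, whose level tends to one. The size of $\mathcal B_c=\{i\ne1:\|\bxi_i-\bxi_1\|^2<cd\}$ is binomial with mean $N_c=e^{d(\alpha-J(c,1)+o(1))}$. Call $i\in\mathcal B_c$ \emph{bad} if $|\bxi_i^\top\bxi_1/d-\tau(c,1)|>\delta/2$. By \eqref{eq:tilt} and the Gaussian tail bound under $Q$, the expected number of bad indices is at most $N_ce^{-d(\delta^2/8-o(1))}$.

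Take a finite grid of mesh $\eps$ in $\sqrt c$. By Markov's and Chebyshev's inequalities, w.h.p.\ at all grid points
\[
|\mathcal B_c|\le dN_c,\qquad\max(1,|\mathcal B_c|)\ge N_c/d,\qquad\#\{\text{bad indices}\}\le N_ce^{-d\delta^2/9}.
\]
Each $\cS_c$ lies between two grid sets whose values of $\sqrt c$ are within $3\eps$ of its own. So a non-empty $\cS_c$ has size $N_ce^{O(\eps)d}$. At most a fraction $e^{d(O(\eps)-\delta^2/9)}$ of it is bad for the larger grid set. Since $|\bxi_i^\top\bxi_1|\le c_+d$, both claims hold for small $\eps$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\alpha<\alpha_\star$. There are a constant $\underline\rho>0$ and a distribution $\nu$ with three atoms, more than $4$ apart and one of them at $0$, with the following properties.
\begin{enumerate}
\item For every schedule with all $h_t\le h$, the event $\cA$ holds and $\bar\y_t$ stays within distance one of its starting atom.
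\item W.h.p., if $\y_1=0$, then for \textbf{every} profile the iterates cannot reach a level below $\underline\rho$ unless, by that time, their signal part has been closer to another atom than to $0$.
\end{enumerate}
Consequently, no sequence of profiles has resolution $h$, even if it is chosen after seeing the data.
\end{theorem}
\begin{proof}
Regard $\alpha_0<\alpha_\star$ as continuous functions of $\tau$ that vanish as $\tau\to0$. Take $\tau_1<\tau_2<\tau_3$ slightly above the largest solution of $\alpha_\star(\tau)=\alpha$ in $(0,1/(1+h^2))$. Then
\[
\alpha_0(\tau_3)<\alpha<\alpha_\star(\tau_1),\qquad\lambda_3:=\tau_3/(1-\tau_3)<1/h^2 .
\]
In this proof, $V$ is the function belonging to $\tau_1$. Choose $\delta,\eps,\delta',\eta$ in this order, each sufficiently small in terms of $\alpha$, $h$, the $\tau_j$ and its predecessors. Then choose $L$ large. Put the atoms on a line at $0$, $2\eta L$ and $L$, with masses
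\[
\mu,\quad2\mu,\quad1-3\mu,\qquad\text{where }\mu=e^{-\lambda_3L^2/2}/10 .
\]

\emph{Part 1.} Let $y$ be within distance one of an atom, and let $\lambda=1/h_t^2\ge1/h^2$. The weight of another atom at distance $D$, relative to this one, is at most their mass ratio times $e^{-\lambda(D^2-2D)/2}$. Since $(1-2\eta)^2/h^2>\lambda_3$, this bound times $(1+\lambda)L^2$ tends to zero as $L\to\infty$, uniformly in $\lambda$. The derivative of $m_{h_t}$ is $\lambda$ times the weighted variance of the atoms. So every $m_{h_t}$ maps the interval of radius one around the atom into itself, with derivative at most $1/2$. Part 1 follows.

\emph{Setup for Part 2.} Work on the events of \eqref{eq:range}, Lemma~\ref{lem:vc}, and Lemma~\ref{lem:near} with accuracies $\delta$ and $\delta'$. All estimates below are uniform in $g$. Put $\underline\rho=\tau_1^2\delta$. Suppose that the level first drops below $\underline\rho$ at time $T$, and that $y^{(t)}\le\eta L$ for all $t\le T$. We derive a contradiction.

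If $g(1)=0$ the iterates never move, so scale $g$ to have $g(1)=1$. The iterates stay in the convex hull of the data, so we may set $g(u)=0$ for $u\ge2c_+d$. Then $\min(g(u),1)=\int\one(u<cd)\,\Gamma(dc)$ for a probability measure $\Gamma$ on $(0,2c_+]$. Call a radius $c$ \emph{sharp} at level $\rho$ if $\tau(c,\rho)>\tau_2$, and \emph{blunt} otherwise. Define
\[
\Phi(\rho)=-\frac1d\log\int e^{-dJ(c,\rho)}\,\Gamma(dc),
\]
and define $\Phi^\sharp(\rho)$ by integrating only over the radii that are sharp at $\rho$. Lemma~\ref{lem:V} and \eqref{eq:dJ} give
\begin{align}
\Phi(\rho')-V(\rho')&\le\Phi^\sharp(\rho)-V(\rho)\qquad(\tau_1^2\rho\le\rho'\le\rho),\label{eq:chain}\\
\Phi^\sharp(\rho)&\ge H(1-\tau_1).\label{eq:floor}
\end{align}

The \emph{first stage} consists of the steps up to and including the first one that leaves the ball of radius $\eps\sqrt d$ around $\x_1$. In this stage we call $\x_1$ the \emph{anchor}, and sharpness refers to level one. In the \emph{second stage}, the anchor is the data point within distance one of the iterate, if there is one, and sharpness refers to the current level. Let $\cS_c$ be the set of data points other than the anchor within distance less than $\sqrt{cd}$ of the iterate. A step is a weighted average of the anchor and the means of the sets $\cS_c$, which have weights $|\cS_c|\Gamma(dc)$. A \emph{share} is a weight divided by the total weight.

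\emph{Step 1: blunt radii have share at most $2\eta$ at any level $\rho\le(1+2\eps)^2$.} In either stage, a blunt radius has $\tau(c,\rho)\le\tau_3$. So $J(c,\rho)\le\alpha_0(\tau_3)+O(\eps)<\alpha$, and Lemma~\ref{lem:vc} applies to its ball. By Lemma~\ref{lem:ball}, the points of the atom $L$ outnumber the others in this ball by a factor of at least
\[
(1-o(1))\frac{(1-3\mu)F(cd-L^2,\rho)}{3\mu F(cd,\rho)}\ge\frac73-o(1).
\]
The mean signal in the ball is thus at least $L/2$. All signals are non-negative and the next iterate has signal at most $\eta L$, which proves the claim.

\emph{Step 2: $\Phi^\sharp(1)\le\alpha+5\delta'$.} Consider the first step that leaves the closed unit ball around $\x_1$. The anchor has weight at least one, and the other points have share at least $1/\sqrt{c_+d}$. So $\int|\cS_c|\Gamma(dc)\ge1/\sqrt{c_+d}$, and Lemma~\ref{lem:near} gives $\Phi(1)\le\alpha+2\delta'$.

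In the last step of the first stage, the sharp share is at least $\eps/\sqrt{c_+}-2\eta\ge\eps/(2\sqrt{c_+})$. Hence the first stage contains a first step with sharp share at least $\eta$. By Step 1, it starts within $3\eta\sqrt{c_+d}$ of $\x_1$, where Lemma~\ref{lem:near} holds with accuracy $\delta'$. Its sharp weight is at least $\eta$ times its blunt weight, and blunt balls are not empty. Therefore $\Phi^\sharp(1)\le\Phi(1)+3\delta'$.

\emph{Step 3: where the first stage ends.} In the last step of that stage, consider a non-empty sharp ball, and write $a=s(c,1)$. Then $c=a+a^2$ and $c_-/8\le a<1-\tau_2$. By Lemma~\ref{lem:near}, the average of $\bxi_i^\top\bxi_1/d$ over the ball is within $\delta$ of $1-a$. Since $\|\bxi_i\|^2=\|\bxi_i-\bxi_1\|^2+2\bxi_i^\top\bxi_1-\|\bxi_1\|^2$, the average of $\|\bxi_i\|^2/d$ is at most
\[
c+2(1-a)-1+O(\delta+\eps)=1-a(1-a)+O(\delta+\eps)\le1-\beta,
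\]
where $\beta=\tau_2c_-/16$. Let $\rho$ be the level after the step, and put $\kappa=\beta\eps/(4\sqrt{c_+})$. Projection onto $\bxi_1$ and convexity of the squared norm give, respectively,
\begin{equation}\label{eq:land}
\sqrt\rho\ge\tau_2-\delta-O(\eta),\qquad\rho\le1-2\kappa+O(\eta)\le1-\kappa .
\end{equation}

\emph{Step 4: the second stage.} Consider an iterate at a level $\rho\in[\underline\rho,1-\kappa/2]$. A radius that is sharp at level one has tilt at least $\tau_1$ on $[1-\kappa/2,1]$. So \eqref{eq:dJ} and Step 2 give
\[
\Phi(\rho)\le\Phi^\sharp(1)-\tau_1\kappa/4\le\alpha-\tau_1\kappa/8 .
\]
The total weight of the balls is therefore exponentially large. By Lemma~\ref{lem:vc}, the shares and contributions of the sharp and blunt radii agree with their population values up to $o(1)$. Radii with $J(c,\rho)>\alpha$ have total weight at most $e^{o(d)}$ and are negligible. The others have tilt at most a constant $\bar\tau<1$, given by $H(1-\bar\tau)=\alpha$. By Lemmas~\ref{lem:ball} and~\ref{lem:pop}, the population mean of such a ball has noise part $(\tau(c,\rho)+o(1))\bze$. The anchor has noise part $\bze+O(1)$.

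Call the step \emph{effective} if its sharp share is at least $\eta$. An effective step satisfies
\begin{equation}\label{eq:eff}
\Phi^\sharp(\rho)\le\Phi(\rho)+o(1).
\end{equation}
Up to $o(1)$, it multiplies $\|\bze\|$ by a factor between $(1-2\eta)\tau_2$ and $1-\eta(1-\bar\tau)$.

A step that is not effective has an anchor with share at least $1-3\eta$. It ends within $3\eta\sqrt{c_+d}$ of that anchor, so by \eqref{eq:range} the next step cannot have a different anchor. All steps in a run of ineffective steps therefore start within distance one of the same data point. Whatever its length, the run multiplies $\|\bze\|$ by a factor in $[1-3\eta,1]$, up to $o(1)$. Together with \eqref{eq:land}, these bounds show inductively that the level stays below $1-\kappa/2$ until time $T$. They also show that the number $k$ of effective steps is bounded independently of $d$.

\emph{Step 5: summation.} Let $r_0=1$, and let $r_1,\dots,r_k$ be the levels at which the effective steps start. Steps 3 and 4 give $\tau_1^2r_j\le r_{j+1}\le r_j$. They also show that the level at time $T$ is at least $\tau_1^2r_k$, so $r_k<\delta$. Applying \eqref{eq:chain} and \eqref{eq:eff} alternately,
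\[
\Phi^\sharp(r_k)-V(r_k)\le\Phi^\sharp(1)-V(1)+o(1).
\]
Now \eqref{eq:floor}, Step 2 and $V(r_k)\le\delta$ yield
\[
\alpha_\star(\tau_1)=H(1-\tau_1)+V(1)\le\alpha+5\delta'+\delta+o(1).
\]
This contradicts $\alpha<\alpha_\star(\tau_1)$ and proves Part 2. Since $\Pr(\y_1=0)=\mu$ does not depend on $d$, the two parts together exclude resolution $h$.
\end{proof}

We remark on the scope of Theorem~\ref{thm:lower}. It concerns the worst signal at a given resolution, and a particular signal may be easier. It also concerns the path of the iterates: we have not excluded that an iterate leaves its cluster and later returns.

Finally, the theorem is about ascent on one fixed KDE. If the bandwidth may change between steps, then Epanechnikov Mean Shift with $w_t^2=c_td$ tracks the constant schedule $h$ as soon as $\alpha>\alpha_0$. Indeed, $J(c_t,\rho_t)\le\alpha_0$ and $(c_t,\rho_t)\to(s,0)$, so Lemmas~\ref{lem:ball}--\ref{lem:vc} give \eqref{eq:step}, and the rest of that proof is unchanged. For $\alpha<\alpha_0$, the first of these balls contains only $\x_1$ w.h.p. The series in \eqref{eq:regroup} is thus the exact extra cost of using a single density estimate instead of these shrinking balls.

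\section{Conclusion}

We determined the high-dimensional limit of Epanechnikov Mean Shift for an arbitrary sub-Gaussian signal in Gaussian noise. Away from one critical bandwidth, the algorithm is frozen, merges the data, or performs Gaussian Mean Shift on the signal. Two classical prescriptions fail in this limit: cross-validation selects a frozen bandwidth, and the Epanechnikov kernel needs exponentially more samples than necessary. The optimal exponent is \eqref{eq:astar}, and a staircase of Epanechnikov kernels attains it while keeping finite termination. The behavior exactly at the thresholds, and under non-Gaussian noise, remains open.

\end{document}
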